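# Exact Segmentation of Dynamic Networks at Doubly Logarithmic Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short the stationary blocks of a dynamic Granger causal network can be if every change point is to be located exactly. The model is a Gaussian vector autoregression on $N$ nodes, observed at $T$ times, with independent blocks. When each block has of order $N$ links of fixed strength, blocks of length $O(\log\log T)$ suffice, provided only that $N$ exceeds a power of $\log T$. No sparsity condition or minimum jump size is needed, and the estimator runs in polynomial time. For tree-like networks whose links have lagged correlation $\rho$, the sharp minimax threshold is $\log\log T/\log\{1/(1-\rho^2)\}$. If the same total strength is spread diffusely, the threshold rises to order $\log T$. A dynamic network can therefore be segmented without error at time scales on which its edges cannot be estimated.

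## 1 Introduction

Recordings from systems with many interacting units, such as brain regions or financial institutions, are often summarized by a network that changes with time. Any such summary has a temporal resolution. One might expect this resolution to be the time needed to estimate the network. We show that it can be exponentially finer.

Our starting point is the model of Kang, Ganguly and Kolaczyk (2017). The time axis is divided into blocks, and within each block the data follow a stationary restricted vector autoregression (VAR),
$$X_t(u)=\sum_{v\ne u}\sum_{\ell=1}^p X_{t-\ell}(v)\,\theta^{(\ell)}(u,v)+\epsilon_t(u),\qquad u=1,\dots,N,\tag{1}$$
with independent Gaussian noise. The non-zero coefficients define a directed network, and different blocks are independent.

The multi-scale partitions of that paper extend down to single observations. Its consistency theorem, however, concerns the exact location of one change point between two long blocks, and conditions for many change points are left open. Independence between blocks is adopted there for convenience. These features suggest a question: *in this model, how short can the blocks be if all change points are to be found exactly?* Independence matters here, because it interrupts the flow along every edge for one step, even when the coefficients stay the same.

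A number of works locate changes in high-dimensional time series by estimating parameters on either side of a candidate point. Examples are Wang et al. (2019), Safikhani and Shojaie (2022) and Cho et al. (2024) for VAR coefficients, Xu et al. (2019) for covariance networks, and Sun et al. (2026) for the mean of a VAR. To our knowledge, the available guarantees for VAR networks require a minimum jump size and blocks whose length is at least of order $\log(N\vee T)$.

The closest ideas come from detection theory. Rare effects can be used collectively when they cannot be identified individually (Donoho and Jin, 2004; Ingster et al., 2009). Iterated logarithms appear in the detection rates for mean changes when the sparsity is near the square root of the dimension (Liu et al., 2021; Pilliat et al., 2023). A network with $N$ links among $N^2$ pairs is in the analogous regime. Those change point results concern non-zero jumps in independent observations. Our lower bounds use a second moment calculation known from the detection of correlated databases (Elimelech and Huleihel, 2023; see also Han and Niles-Weed, 2024).

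Our main contribution is to determine the shortest admissible block length. There are three parts:

1. It is of order $\log T$ if only the total strength of the network is bounded below.
2. It is of order $\log\log T$ if that strength is carried by strong links.
3. For tree-like networks, we find the exact leading constant.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 illustrates them on specific networks, and Section 5 concludes. Proofs are in the appendix.

## 2 Segmentation of dynamic network models

### 2.1 Piecewise stationary models

We observe $X_1,\dots,X_T\in\mathbb R^N$. An unknown set $\mathcal T\subset\{1,\dots,T-1\}$ divides the observations into blocks, where $t\in\mathcal T$ means that a new block starts at $t+1$. The blocks are independent, and each is a stretch of a centred stationary Gaussian process. Adjacent blocks may have the same parameters. For the process underlying a given block, write
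$$\Gamma_k(u,v)=\operatorname{Cov}\{X_{t+k}(u),X_t(v)\}.$$

We assume throughout that the covariance matrix of $(X_1,\dots,X_T)$ has operator norm at most a known constant $\kappa\ge1$. In model (1) this holds with $\kappa=(1-a)^{-2}$ if the noise variances are at most one and $\sum_\ell\|\theta^{(\ell)}\|\le a<1$. Our upper bounds do not otherwise use the autoregressive form. Our lower bounds hold within model (1).

### 2.2 Change point inference

We try to certify each time $t$ as lying inside a block, and report the times that remain.

Take a window of $n\ge3$ consecutive times containing $t$ and $t+1$. Let $J$ be the window without its last time, and put
$$x(u)=(X_{s+1}(u))_{s\in J},\qquad y(u)=(X_s(u))_{s\in J}.$$
For $x\in\mathbb R^J$, write $x_t$ for coordinate $t$ and $x'$ for the other $m=n-2$ coordinates. For $|z|<1$, Mehler's kernel on $\mathbb R^m$ is
$$M_z(x',y')=(1-z^2)^{-m/2}\exp\left\{\frac{2z\langle x',y'\rangle-z^2|x'|^2-z^2|y'|^2}{2(1-z^2)}\right\}=\sum_\alpha z^{|\alpha|}e_\alpha(x')e_\alpha(y'),$$
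where the $e_\alpha$ are the orthonormal Hermite polynomials. We use one of two kernels:
$$h^0(x,y)=x_ty_t\langle x',y'\rangle\quad\text{(linear)},$$
$$h^0(x,y)=\tfrac12x_ty_t\{M_z(x',y')-M_{-z}(x',y')\},\quad 0<z<1\quad\text{(Mehler)}.$$

Both have the form $\langle\phi^0(x),\phi^0(y)\rangle$. The feature map $\phi^0(x)$ is $x_tx'$ in the first case and $(z^{|\alpha|/2}x_te_\alpha(x'))_{|\alpha|\text{ odd}}$ in the second. The linear kernel resembles the statistics used to estimate signal strength in regression with few samples (Kong and Valiant, 2018).

Fix a smooth function $\chi_0$ with values in $[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. For a constant $K\ge1$, put $\chi(x)=\chi_0(|x|^2/(Km))$, $\phi=\chi\phi^0$ and $h(x,y)=\langle\phi(x),\phi(y)\rangle$. Define
$$\Phi=\frac1{\sqrt N}\sum_u\phi(x(u)),\qquad\Psi=\frac1{\sqrt N}\sum_v\phi(y(v)),\qquad U=\langle\Phi,\Psi\rangle=\frac1N\sum_{u,v}h(x(u),y(v)).$$
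Thus $U$ weights each product $X_{t+1}(u)X_t(v)$ by the evidence for a link from $v$ to $u$ in the rest of the window.

Regard these quantities as functions of the array $w=(x(u),y(u))_{u\le N}$, with all its entries treated as free variables. Let $B$ be the smallest number, at least one, that bounds the Hilbert–Schmidt norms of $D\phi$ and $D^2\phi$ everywhere. Put
$$r=\sqrt{12\kappa\log T},\qquad \beta=B/\sqrt N,\qquad L=\max(\|D\Phi\|,\|D\Psi\|),$$
$$H=L^2+\beta(|\Phi|+|\Psi|)+\beta^2r^2.$$
The window *certifies* $t$ if
$$U>r|\nabla U|+3r^2H.\tag{2}$$
The estimator $\hat{\mathcal T}$ is the set of times in $\{1,\dots,T-1\}$ that no window of length $n$ certifies.

Condition (2) guarantees that $U$ stays positive under every perturbation of $w$ of size $r$. Testing the distance to a change of decision is familiar from Dwork and Lei (2009). Using concentration to turn a constant error probability into a very small one is the blowing-up method of Ahlswede et al. (1976).

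### 2.3 Implementation

The features need not be computed. The quantities $U$, $\nabla U$, $|\Phi|^2$ and $|\Psi|^2$ are sums of values of $h$ and its derivatives. Also, $\|D\Phi\|^2$ is the largest eigenvalue of the matrix with entries $N^{-1}\partial_{x_i}\partial_{y_j}h(x(u),x(v))$, and similarly for $\Psi$. The constant $B$ may be replaced by its upper bound in Lemma 6.3.

There are at most $nT$ pairs of a window and a time. The total cost is therefore $T$ times a polynomial in $N$ and $n$. No regression is fitted.

## 3 Theoretical properties

We first show that the estimator does not miss change points. We then give conditions under which it reports no others, and finally show that the block lengths in these conditions are optimal.

### 3.1 Finite sample control of missed change points

**Theorem 3.1.** *For either kernel, every $N$ and every $3\le n\le T$, a given window certifies a given change point with probability at most $T^{-3}$. Hence $\mathbb P(\mathcal T\subset\hat{\mathcal T})\ge1-1/T$.*

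The theorem places no condition on the number of blocks or on their lengths.

### 3.2 Consistency of change point estimation

A restart of white noise cannot be seen, so some dependence within blocks is needed. Fix $\delta>0$ and $0<\rho<1$. Each assumption below, when invoked, is required of every block.

**Assumption 1** (total strength). $\sum_{u,v}\Gamma_1(u,v)^2\ge\delta N$.

**Assumption 2** (strong links). At least $\delta N$ ordered pairs satisfy $|\Gamma_1(u,v)|\ge\rho$.

**Assumption 3** (tree-like dependence). Every series has unit variance, and for all $u,v$, including $u=v$,
$$\sum_{k\in\mathbb Z}|\Gamma_k(u,v)|\le\max_k|\Gamma_k(u,v)|+\eta.$$

Assumption 3 says that each pair is correlated at essentially one lag. Section 4 verifies it for forests, layered networks and networks without short cycles. Write
$$F=\log\frac1{1-\rho^2}.$$

**Theorem 3.2.** *Fix $\kappa,\delta,\rho$ and $\varepsilon>0$, and consider the following cases.*

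*(a) Assumption 1 holds, the kernel is linear, and $n=\lceil C\log T\rceil$ for a sufficiently large $C=C(\kappa,\delta)$.*

*(b) Assumption 2 holds, the kernel is Mehler's with $z=c_0\rho/\kappa^2$, and $n=\lceil C_0\kappa^2\rho^{-2}\log\log T\rceil$, for suitable absolute constants $c_0,C_0>0$.*

*(c) Assumptions 2 and 3 hold with $\eta$ at most a suitable $\eta_0(\rho,\varepsilon)>0$, the kernel is Mehler's with $z=\rho$, and $n=\lceil(1+\varepsilon)F^{-1}\log\log T\rceil$.*

*In each case there are constants $K,b,T_0$, depending only on the fixed parameters, such that if $T\ge T_0$, $N\ge(\log T)^b$ and every block has length at least $n$, then*
$$\mathbb P(\hat{\mathcal T}=\mathcal T)\ge1-1/T.$$

There is no upper bound on $N$, and the block length does not depend on it. Part (b) allows feedback, links of either sign, unequal variances and any number of additional weak links.

Informally, the Mehler kernel works for the following reason. In case (c), a strong link contributes about $e^{mF}$ to the sum defining $NU$. An unrelated pair contributes noise with variance about $e^{mF}$. There are of order $N$ links and $N^2$ pairs, so $N$ cancels and the squared signal-to-noise ratio is about $e^{mF}$. This must exceed $\log T$.

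### 3.3 Lower bounds

Let $N=2q$, and divide the nodes into $q$ sources and $q$ sinks. For an orthogonal matrix $O$, the *two-layer network* has standard white noise at the sources and
$$X_{t+1}(\text{sinks})=\rho\,O X_t(\text{sources})+\sqrt{1-\rho^2}\,\epsilon_{t+1},\tag{3}$$
with standard Gaussian $\epsilon_{t+1}$.

This is an instance of (1) with $p=1$ and $\kappa=2$. It satisfies Assumption 1 with $\delta=\rho^2/2$ and Assumption 3 with $\eta=0$. If $O$ is a permutation matrix, the network is a matching and also satisfies Assumption 2 with $\delta=1/2$.

**Theorem 3.3.** *Let $T$ be large and $2\le n\le T^{1/4}$. Consider models whose blocks have length at least $n$ and follow (3), with matrices in a group $\mathcal G$. Suppose one of the following holds.*

*(a) $\mathcal G$ is the orthogonal group and $(2n+1)\log\{1/(1-\rho^4)\}\le\frac14\log T$.*

*(b) $\mathcal G$ is the permutation group and $(n+1)F\le\log\log T-\log4$.*

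*(c) $\mathcal G$ is trivial and $NF\le\log T$.*

*Then for every estimator there is such a model under which $\mathbb P(\hat{\mathcal T}=\mathcal T)\le\exp(-cT^{1/4})$, where $c>0$ is absolute.*

Parts (a) and (b) hold for every even $N$. For classes containing these two-layer networks, Theorems 3.2 and 3.3 give the following minimax thresholds.

| Class of networks | Shortest admissible block length |
|---|---|
| Total strength of order $N$ | of order $\log T$ |
| Of order $N$ strong links | of order $\log\log T$ |
| Strong links, tree-like ($\eta\to0$) | $(1+o(1))\,F^{-1}\log\log T$ |

Part (c) shows that $N$ must grow at least like $\log T$.

## 4 Illustration: tree-like and matching networks

Consider model (1) with $p=1$ and unit marginal variances, so that the noise variances are at most one. The moving average representation writes $\Gamma_k(u,v)$ as a sum over pairs of directed paths that run from a common node to $u$ and to $v$ and whose lengths differ by $k$.

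Call a closed walk in the underlying graph *unbalanced* if it traverses different numbers of edges forwards and backwards. Two path pairs for $(u,v)$ with different values of $k$ form an unbalanced walk. Forests and layered feed-forward networks have no such walks, so they satisfy Assumption 3 with $\eta=0$.

More generally, suppose that every unbalanced walk has length at least $g$, and that the matrix $(|\theta(u,v)|)$ has norm at most $a<1$. All path pairs of total length below $g/2$ then share one value of $k$. Assumption 3 holds with $\eta=\sum_{j\ge g/2}(j+1)a^j$, which is small when $g$ is large.

Next take (3) with an independent uniform permutation $\pi$ in each block, and consider a block of length $n$. Given $\pi$, its Kullback–Leibler divergence from white noise is $(n-1)qF/2$. This bounds the mutual information between $\pi$ and the data. By subadditivity of entropy, symmetry and $\log q!\ge q\log q-q$, the parent of a given sink has conditional entropy at least $\log q-1-nF/2$. By Fano's inequality, any guess of that parent is correct with probability at most
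$$\frac{2+nF/2}{\log q}.$$

Now let $N\asymp T^\gamma$ for some $\gamma>0$, with block lengths as in Theorem 3.2(c). All of the roughly $T/n$ change points are recovered exactly. Yet every method assigns the wrong parent to all but a vanishing expected fraction of the sinks, even when it is told the change points.

## 5 Conclusion

When blocks are independent, the temporal resolution of a large dynamic network is governed by how its strength is distributed over links. It can be far finer than the time needed to estimate those links.

Several questions remain. The sharp constant is proved only for tree-like networks. We have not optimized $b$ or the constants in (2), and make no claim about performance at moderate sample sizes. Finally, if the process runs through a change point without restarting, a jump condition becomes necessary. It would be interesting to know which kinds of rewiring can then be located at the same scale.

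## 6 Appendix

Each observation appears at most twice in $w$, so $w$ is Gaussian with covariance at most $2\kappa I$. We use two standard facts (Ledoux, 2001). The Gaussian Poincaré inequality, applied to each coordinate, gives
$$\mathbb E|f(w)-\mathbb Ef(w)|^2\le2\kappa\,\mathbb E\|Df(w)\|_{HS}^2\tag{4}$$
for smooth square-integrable $f$ with values in a Hilbert space. Gaussian isoperimetry gives
$$\mathbb P(w\in A)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P\{\operatorname{dist}(w,A)\ge r\}\le e^{-r^2/(4\kappa)}=T^{-3}.\tag{5}$$

### 6.1 Proof of Theorem 3.1

**Lemma 6.1.** *If $|w_1-w|\le r$, then $\|\nabla^2U(w_1)\|\le H(w_1)\le5H(w)$.*

*Proof.* Each summand of $\Phi$ depends on one node. By the Cauchy–Schwarz inequality, the bilinear map $D^2\Phi$ therefore has norm at most $\beta$, and so does $D^2\Psi$. Since $\Phi$ and $\Psi$ depend on disjoint variables,
$$\|\nabla^2U\|\le L^2+\beta(|\Phi|+|\Psi|)\le H.$$
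Moving from $w$ to $w_1$ increases $L$ by at most $\beta r$, and $|\Phi|+|\Psi|$ by at most $2rL+\beta r^2$. Hence, with the right side evaluated at $w$,
$$H(w_1)\le L^2+\beta(|\Phi|+|\Psi|)+4\beta rL+3\beta^2r^2\le5H(w).\qquad\square$$

We now prove the theorem. Let $t\in\mathcal T$. Changing the sign of every $X_s$ with $s>t$ preserves the law of the data. It reverses the sign of $x_t(u)y_t(v)$ and preserves $\langle x'(u),y'(v)\rangle$ and all norms. It therefore sends $U$ to $-U$, so $\mathbb P(U\le0)\ge1/2$.

If (2) holds, Taylor's formula and Lemma 6.1 give
$$U(w_1)\ge U(w)-r|\nabla U(w)|-\tfrac52r^2H(w)>0\qquad\text{whenever }|w_1-w|\le r.$$
By (5) with $A=\{U\le0\}$, this has probability at most $T^{-3}$. A union bound over at most $nT\le T^2$ pairs of a window and a time completes the proof. $\square$

### 6.2 Proof of Theorem 3.2

Every $t\notin\mathcal T$ lies, together with $t+1$, in a window inside one block. Fix such a window. It suffices to show that it fails to certify $t$ with probability at most $T^{-3}$. The union bound above then covers both kinds of error.

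By stationarity, $x(u)$ and $y(u)$ have the same law. We may therefore define
$$\mu=\mathbb E\Phi=\mathbb E\Psi,\qquad \mathcal D=\mathbb E(D\Phi\,D\Phi^*)=\mathbb E(D\Psi\,D\Psi^*).$$
Put
$$S=\mathbb E\langle\Phi-\mu,\Psi-\mu\rangle,\qquad\Lambda_1=1+\|\mathcal D\|,\qquad\Lambda_2=1+\|\mathcal D\|_{HS}.$$
Constants $C,c>0$ may depend on the fixed parameters and may change from line to line.

**Lemma 6.2.** *There is a constant $C_\kappa$ such that, if $N\ge(rB)^8$ and $S\ge C_\kappa(r\Lambda_2+r^2\Lambda_1)$, then (2) holds with probability at least $1-T^{-3}$.*

*Proof.* Write $\hat{\mathcal D}=D\Phi\,D\Phi^*=N^{-1}\sum_uD\phi(x(u))D\phi(x(u))^*$. Apply (4) in turn to linear functionals of $\Psi$, to $\Psi$, to $|\Psi-\mu|^2$ and to $\hat{\mathcal D}$. With constants depending only on $\kappa$, this gives
$$\operatorname{Cov}\Psi\preceq2\kappa\mathcal D,\qquad\mathbb E|\Psi-\mu|^2\le CB^2,\qquad\mathbb E|\Psi-\mu|^4\le CB^4,\qquad\mathbb E\|\hat{\mathcal D}-\mathcal D\|_{HS}^2\le CB^4/N.$$
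The same bounds hold with $\Phi$ and $\Psi$ interchanged. Since $|\nabla_xU|^2=\langle\Psi,\hat{\mathcal D}\Psi\rangle$,
$$\mathbb E|\nabla_xU|^2\le\langle\mu,\mathcal D\mu\rangle+2\kappa\|\mathcal D\|_{HS}^2+CB^2N^{-1/2}(|\mu|^2+B^2).$$
Thus $\mathbb E|\nabla U|^2\le C(\Lambda_1|\mu|^2+\Lambda_2^2)$, and by (4) a bound of the same form holds for $\operatorname{Var}U$. Also $r^2\beta\le1$ and $\beta B\le1$, so $r^2\mathbb EH\le C(r^2\Lambda_1+|\mu|)$.

Set $Y=|U-\mathbb EU|+2r|\nabla U|+23r^2H$. Then
$$\mathbb EY\le C(r\Lambda_1^{1/2}|\mu|+r\Lambda_2+r^2\Lambda_1)\le\tfrac12|\mu|^2+C'(r\Lambda_2+r^2\Lambda_1).$$
On the other hand, $\mathbb EU=|\mu|^2+S$. Taking $C_\kappa=2C'$ gives $\mathbb EY\le\mathbb EU/2$. By Markov's inequality, the set
$$A=\{U>2r|\nabla U|+23r^2H\}$$
has probability at least $1/2$.

Suppose $|w-w_0|\le r$ with $w_0\in A$. Lemma 6.1 gives
$$U(w)-r|\nabla U(w)|-3r^2H(w)\ge U(w_0)-2r|\nabla U(w_0)|-(\tfrac52+5+15)r^2H(w_0)>0.$$
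The lemma follows from (5). $\square$

The next lemma disposes of the cut-off. Define $\Phi^0,\Psi^0,S^0$ using $\phi^0$ in place of $\phi$. From now on, $c_0$ in case (b) and $\eta_0$ in case (c) are sufficiently small.

**Lemma 6.3.** *There is a constant $K$, depending only on $\rho$ in case (c), for which $|S-S^0|\le Ce^{-cm}$. Moreover, $B\le Cm^3$ for the linear kernel and $B\le e^{Cm}$ for the Mehler kernel.*

*Proof.* The function $G=|\phi^0|^2+\|D\phi^0\|_{HS}^2+\|D^2\phi^0\|_{HS}^2$ is a sum of derivatives of $h^0$ on the diagonal. Differentiation gives
$$G(x)\le Cm^2(1+|x|)^6(1-z^2)^{-m/2}\exp\{z|x|^2/(1+z)\},$$
where we put $z=0$ for the linear kernel. The bounds on $B$ follow because $|x|^2\le2Km$ on the support of $\chi$.

The covariance of $x(u)$ has norm at most $\kappa$, and at most $1+\eta$ in case (c). In every case, $z/(1+z)$ is below half the reciprocal of this bound by a fixed margin. Chernoff's inequality therefore gives, for all $K\ge0$,
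$$\mathbb E\big[G(x(u));\,|x(u)|^2\ge Km\big]\le e^{(C_1-c_1K)m}.$$
In case (c), $C_1$ and $c_1$ depend only on $\rho$.

By (4), the total variances of $\Phi^0$ and $\Psi^0$ are at most $Ce^{C_1m}$. Those of $\Phi^0-\Phi$ and $\Psi^0-\Psi$ are at most $Ce^{(C_1-c_1K)m}$. Take $K=\max(1,3C_1/c_1)$ and apply the Cauchy–Schwarz inequality. $\square$

The main step is to show that the remaining pairs cannot cancel the strong links. Put $\lambda(a)=-\log(1-za)$, and set
$$(\xi,\xi')=(\kappa^2z^2,\kappa^2z)\ \text{ in case (b)},\qquad(\xi,\xi')=(\eta,\eta)\ \text{ in case (c)}.$$
The constant $C_*$, and the constants implicit in $O(\xi)$ and $O(\xi')$, are absolute in case (b) and depend only on $\rho$ in case (c).

**Lemma 6.4.** *In cases (b) and (c), $S^0\ge c\,e^{m\{\lambda(\rho)-C_*\xi\}}$ for all large $m$.*

*Proof.* Fix $u,v$. Let $R=\operatorname{Cov}\{x(u),y(v)\}$, a Toeplitz matrix whose diagonal entries equal $a=\Gamma_1(u,v)$. For complex $s$, define
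$$\Delta_s=\begin{pmatrix}\operatorname{Cov}x(u)-I&sR\\ sR^\top&\operatorname{Cov}y(v)-I\end{pmatrix},\qquad Z=z\begin{pmatrix}0&\Pi\\ \Pi&0\end{pmatrix},$$
where $\Pi$ projects onto the coordinates other than $t$. When $\|\Delta_sZ\|<1$, put
$$f(s)=\det(I-\Delta_sZ)^{-1/2}\,\big[(I-\Delta_sZ)^{-1}\Delta_s\big]_{x_t,y_t},$$
with the power of the determinant defined by the logarithmic series.

The kernel $M_z$ is the likelihood ratio of $\mathcal N(0,I+Z)$ to $\mathcal N(0,I)$. With $Q=Z(I+Z)^{-1}$, we have
$$I-(I+\Delta_s)Q=(I-\Delta_sZ)(I+Z)^{-1}.$$
For $s\in\{0,\pm1\}$, weighting $\mathcal N(0,I+\Delta_s)$ by $M_z$ therefore gives a Gaussian measure of mass $\det(I-\Delta_sZ)^{-1/2}$ and covariance $(I+Z)(I-\Delta_sZ)^{-1}(I+\Delta_s)$. The integral converges because the displayed matrix stays invertible as $\Delta_s$ is shrunk to zero. Since $Z$ vanishes on the coordinates $x_t,y_t$, it follows that $f(s)$ is the expectation of $x_ty_tM_z(x',y')$.

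Now $h^0$ is the average of $x_ty_tM_z$ at $(x,y)$ and at $(x,-y)$. Hence
$$S^0=\frac1N\sum_{u,v}d_{uv},\qquad d_{uv}=\tfrac12\{f(1)+f(-1)\}-f(0).\tag{6}$$

We claim that
$$f(s)=e^{m\{\lambda(sa)+O(\xi)\}}\{sa+O(\xi')\}\qquad\text{for }s\in\{0,\pm1\},\tag{7}$$
$$|f(s)|\le Ce^{m\{\lambda(\rho/2)+C_*\xi\}}\qquad\text{for complex }s\text{ with }|s|\,\|R\|\le\rho/2.\tag{8}$$

In case (b), $\|\Delta_s\|\le2\kappa$ in both ranges, and $\operatorname{tr}(\Delta_sZ)=2mzsa$. Expanding the logarithm and the inverse gives
$$f(s)=e^{m\{zsa+O(\kappa^2z^2)\}}\{sa+O(\kappa^2z)\}.$$
This implies (7), and it implies (8) because $|a|\le\|R\|$.

In case (c), the diagonal blocks of $\Delta_s$ have norm at most $\eta$. In the range of (8), $\Delta_sZ$ thus has norm at most $z(\rho/2+\eta)$ and rank at most $2m$, which proves (8).

For (7) in case (c), Assumption 3 puts $R$ within $\eta$ in norm of a Toeplitz matrix $R^0$ that is supported on a single diagonal and has norm at most one. Replace $R$ by $R^0$, and the diagonal blocks of $\Delta_s$ by zero. There are two possibilities.

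- If $R^0=aI$, then $f(s)$ becomes $(1-zsa)^{-m}sa$.
- Otherwise $R^0$ is strictly triangular and $|a|\le\eta$. The determinant becomes one and the matrix entry becomes zero.

All inverses involved are bounded, since $z(1+2\eta)$ is bounded away from one. Undoing the replacement thus changes the log-determinant by $O(m\eta)$ and the entry by $O(\eta)$. This proves (7).

We now bound $d_{uv}$. Suppose first that $0<\|R\|\le\rho/2$. The analytic function $\frac12\{f(s)+f(-s)\}-f(0)$ has a double zero at the origin. Schwarz's lemma on the disc in (8) gives
$$|d_{uv}|\le C\|R\|^2e^{m\{\lambda(\rho/2)+C_*\xi\}}.$$
This also holds when $R=0$.

Suppose next that $\|R\|>\rho/2$. Choose $c_0$ or $\eta_0$ so that the term $O(\xi')$ in (7) is at most $\rho/4$ in absolute value. For $s\in\{0,\pm1\}$, the value $f(s)$ is then positive if $sa\ge\rho/2$, and otherwise obeys the bound in (8). For every pair, we conclude that
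$$d_{uv}\ge\frac\rho4\,\mathbf 1\{|a|\ge\rho\}\,e^{m\{\lambda(\rho)-C_*\xi\}}-C\|R\|^2e^{m\{\lambda(\rho/2)+C_*\xi\}}.$$

The matrices $R$ are the blocks of a matrix of order $N(m+1)$ and norm at most $\kappa$. Hence $\sum_{u,v}\|R\|^2\le N(m+1)\kappa^2$. By (6) and Assumption 2,
$$S^0\ge\frac{\delta\rho}4e^{m\{\lambda(\rho)-C_*\xi\}}-Cm\,e^{m\{\lambda(\rho/2)+C_*\xi\}}.$$
Finally, $\lambda(\rho)-\lambda(\rho/2)\ge z\rho/2\ge4C_*\xi$ when $c_0$ or $\eta_0$ is small. The first term therefore dominates. $\square$

We now verify the conditions of Lemma 6.2. By Lemma 6.3 and the choices of $n$, the product $rB$ is at most a fixed power of $\log T$. This determines $b$. It remains to compare $S$ with $r\Lambda_2+r^2\Lambda_1$.

*Case (a).* Write $R^{uv}$ for the matrix $R$ of the pair $(u,v)$. Isserlis' formula gives
$$S^0=\frac1N\sum_{u,v}\sum_{s\ne t}\{\Gamma_1(u,v)^2+R^{uv}_{ts}R^{uv}_{st}\}\ge m\delta-\kappa^2.$$
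Here we used the Cauchy–Schwarz inequality and the fact that each row and column of the full cross-covariance matrix has length at most $\kappa$.

For a unit vector $\omega$, we have $\mathbb E|\nabla(\chi(x)x_t\langle\omega,x'\rangle)|^2\le C$, because $|x_t|\,|\nabla\chi|$ is bounded. Thus $\Lambda_1\le C$. The feature space has dimension $m$, so $\Lambda_2\le C\sqrt m$. Lemma 6.2 applies once $m$ is a sufficiently large multiple of $r^2$.

*Case (b).* Let $\tilde y$ be an independent copy of $y$. Then
$$\|\mathcal D\|_{HS}^2=\frac1{N^2}\sum_{u,v}\sum_{i,j}\mathbb E\big[\{\partial_{x_i}\partial_{y_j}h(x(u),\tilde y(v))\}^2\big].$$
These derivatives vanish outside the set $\mathcal B=\{|x|^2,|y|^2\le2Km\}$. On $\mathcal B$ they are bounded by $Cm^2(M_z+M_{-z})$. Hence
$$\|\mathcal D\|_{HS}^2\le Cm^6\max_{u,v}\mathbb E\big[M_z(x'(u),\tilde y'(v))^2;\,\mathcal B\big].\tag{9}$$

Without the restriction to $\mathcal B$, the expectation equals
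$$\det(I+Z)^{-1}\det\{I-2(I+\Delta_0)Q\}^{-1/2}.$$
Since $Q=Z+O(z^2)$ and $\operatorname{tr}\{(I+\Delta_0)Z\}=0$, this is $e^{O(m\xi)}$. Therefore $\Lambda_1\le\Lambda_2\le Cm^3e^{C_*m\xi}$.

Now $\lambda(\rho)\ge z\rho$ and $\xi=c_0z\rho$. For small $c_0$, Lemmas 6.3 and 6.4 give
$$\frac S{r\Lambda_2+r^2\Lambda_1}\ge\frac{c\,e^{mz\rho/2}}{m^3\log T}.$$
This tends to infinity when $C_0=4/c_0$.

*Case (c).* On the support of $\chi$, the density of $x(u)$ with respect to the standard Gaussian law is at most $e^{C_*m\eta}$. Under independent standard Gaussian laws, $\mathbb EM_\rho^2=\sum_\alpha\rho^{2|\alpha|}=e^{mF}$. Inequality (9) holds in this case too, and gives
$$\Lambda_2\le Cm^3e^{m(F/2+C_*\eta)}.$$

For a unit vector $\omega$, put $g=\langle\omega,\phi^0\rangle$. Under the standard Gaussian law, $\mathbb Eg^2\le1$ and
$$\mathbb E|\nabla g|^2=\sum_\alpha\omega_\alpha^2\rho^{|\alpha|}(|\alpha|+1)\le C.$$
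The same change of measure gives $\Lambda_1\le Ce^{C_*m\eta}$. Here $\lambda(\rho)=F$, so
$$\frac S{r\Lambda_2}\ge\frac{c\,e^{m(F/2-2C_*\eta)}}{m^3\sqrt{\log T}},\qquad\frac S{r^2\Lambda_1}\ge\frac{c\,e^{m(F-2C_*\eta)}}{\log T}.$$
Since $mF=(1+\varepsilon)\log\log T+O(1)$, both ratios tend to infinity when $\eta_0$ is small. This completes the proof of Theorem 3.2. $\square$

### 6.3 Proof of Theorem 3.3

Call $(X_s(\text{sources}),X_{s+1}(\text{sinks}))$ the $s$th *transition*. Distinct transitions involve disjoint coordinates. A transition across a change point has the standard Gaussian law $P$ on $\mathbb R^N$. A transition inside a block has a law $P_O$ with cross-covariance $\rho O$. Given the matrices, all transitions are independent.

Give each block an independent Haar distributed matrix in $\mathcal G$. The $j$ transitions inside a block of length $j+1$ then have law $Q_j=\int P_O^{\otimes j}\,dO$. Put $k_j=\mathrm{KL}(Q_j\,\|\,P^{\otimes j})$.

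**Lemma 6.5.** *For the orthogonal group, $k_j\le\frac12j(j+1)\log\{1/(1-\rho^4)\}$. For the permutation group, $k_j\le e^{(j+1)F}$. For the trivial group, $k_j=jNF/4$.*

*Proof.* The last statement is the usual Gaussian formula. For the others, a Gaussian integral gives
$$\int\frac{dP_O}{dP}\frac{dP_{O'}}{dP}\,dP=\det(I-\rho^2O^\top O')^{-1}.$$
By Jensen's inequality,
$$e^{k_j}\le\int\Big(\frac{dQ_j}{dP^{\otimes j}}\Big)^2dP^{\otimes j}=\int_{\mathcal G}\det(I-\rho^2O)^{-j}\,dO=\sum_{d\ge0}\nu_d\,\rho^{2d}.$$
The last equality is Molien's formula. In it, $\nu_d$ is the dimension of the space of $\mathcal G$-invariant homogeneous polynomials of degree $d$ in $j$ vectors of $\mathbb R^q$.

For the orthogonal group, the invariants are generated by the $j(j+1)/2$ inner products (Weyl, 1939). The series is therefore at most $(1-\rho^4)^{-j(j+1)/2}$.

For the permutation group, the orbit sums of monomials form a basis. They are indexed by multisets of at most $q$ non-zero exponents $\alpha\in\{0,1,\dots\}^j$. The series is therefore at most $\prod_{\alpha\ne0}(1-\rho^{2|\alpha|})^{-1}$. The logarithm of this product is at most $(1-\rho^2)^{-1}\sum_\alpha\rho^{2|\alpha|}=e^{(j+1)F}$. $\square$

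We now prove the theorem. In each case there is $j\in[n,2n]$ with
$$k_j-k_{j-1}\le\tfrac14\log T.$$
In cases (b) and (c), take $j=n$. In case (a), the $n$ increments with $n<j\le2n$ sum to at most $k_{2n}$, so one of them is small enough.

Divide the time axis into $\lfloor(T-n)/(2j+1)\rfloor\ge cT^{3/4}$ segments of length $2j+1$, followed by one final block. Split each segment into two blocks, with lengths $(j,j+1)$ or $(j+1,j)$ according to an independent fair coin. Under these two choices, the $2j$ transitions inside a segment have the laws
$$(Q_{j-1}\otimes P)\otimes Q_j\qquad\text{and}\qquad Q_j\otimes(P\otimes Q_{j-1}).$$
The other coordinates in the segment are independent standard Gaussians under both choices.

The chain rule gives $\mathrm{KL}(Q_j\,\|\,Q_{j-1}\otimes P)=k_j-k_{j-1}$. By exchangeability, the same holds for $P\otimes Q_{j-1}$. The Hellinger affinity of two laws is at least $e^{-\mathrm{KL}/2}$ by Jensen's inequality, and it multiplies over products. The two displayed laws thus have affinity at least $e^{-(k_j-k_{j-1})}\ge T^{-1/4}$.

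By Le Cam's inequality, the Bayes error for two equally likely laws is at least a quarter of their squared affinity. Each coin is therefore misidentified with probability at least $T^{-1/2}/4$.

The segments are independent, so the largest probability of identifying all the coins is the product of the largest individual probabilities. Exact recovery of $\mathcal T$ identifies every coin. Its probability under this prior is hence at most
$$\big(1-T^{-1/2}/4\big)^{cT^{3/4}}\le\exp(-cT^{1/4}/4).$$
The same bound must hold for at least one model in the support of the prior. $\square$
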